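# A Short Proof of Weight Convergence for Elman Networks With an Adaptive Dead Zone

Claude

*Autonomous unpublished manuscript*

***Abstract*—Song's convergence theorem for extended Elman backpropagation (eEBP) asserts, for each layer, that a Lyapunov function is nonincreasing and that the prediction error is asymptotically bounded by an unknown dead zone value. This paper proves both assertions for every sufficiently large dead zone value, using one elementary lemma for both layers. The adaptive dead zone is monotone and bounded, and its increments control those of the weights. The argument leaves the algorithm unchanged and shows in addition that the weights converge along a path of finite length. The words "sufficiently large" cannot be removed: for the full range of dead zone values allowed in the original statement, both assertions are false in both layers. Explicit counterexamples are given, together with a corrected disturbance-dependent bound for the output layer.**

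***Index Terms*—Adaptive dead zone, Elman networks (ENs), extended Elman backpropagation (eEBP), Lyapunov function, weight convergence.**

## I. Introduction

Elman networks (ENs) [1] predict a sequence by feeding the previous hidden state back as an input. During online training the weights therefore influence their own future regressors, which complicates convergence analysis. Kuan *et al.* [2] analyzed recurrent backpropagation for dependent stochastic data, and Massé and Ollivier [3] proved local convergence results for online recurrent algorithms.

Adaptive control offers a deterministic approach, in which learning is suspended while the error lies in a dead zone [4], [5]. The disturbance bound that sets the size of the zone can itself be estimated online [6]. Following work with a fixed dead zone [7], Song [8] introduced the eEBP algorithm, which has an adaptive dead zone in each layer. The main result of [8] has two parts, Theorem 1 for the output layer and Theorem 2 for the hidden layer. Each asserts a Lyapunov inequality and an asymptotic error bound in terms of an unknown value $\Delta^*$, which is required to dominate a disturbance term. Call such a value *admissible*.

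The result can be read as a claim about *some* admissible $\Delta^*$ or about *every* admissible $\Delta^*$. This paper settles both readings.

- The first reading is true. We prove it for both layers, for arbitrary reference weights, and for all sufficiently large $\Delta^*$. We also prove that the weights have a limit, which a Lyapunov inequality alone does not imply.
- The second reading, at which the calculations in [8] aim, is false. We therefore do not prove the theorem in that form. We refute each of its four assertions, and show that the output-layer statement becomes true when the limiting dead zone is added to $\Delta^*$.

The proof of the first reading needs none of the mean value expansions, equivalent disturbances, trace identities, or matrix inverses of [8], and it uses no result from that paper. We know of no other proof for eEBP. The underlying device, that a bounded monotone adaptive parameter makes its driving signal summable, is familiar from adaptive control, for example from the $\lambda$-tracking of Ilchmann and Ryan [9]. Here it is applied to the dead zone itself and combined with the usual discrete Gronwall product estimate.

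Section II specifies the algorithm and the assertions. Section III contains the proof, Section IV gives the counterexamples, and Section V concludes.

## II. ENs and the eEBP Training Algorithm

### A. EN Structure

Vectors carry the Euclidean norm and matrices the Frobenius norm. Vector inequalities are componentwise, and $\mathbf 1$ is a vector of ones. The activation $f(s)=1/(1+e^{-4s})$ acts componentwise and satisfies
$$0<f<1,\qquad 0<f'(s)=1-\tanh^2(2s)\le 1.$$

The network has $h$ inputs, $m$ hidden units, and $h$ outputs. Put $n=h+m$. Let $W(t)\in\mathbb R^{m\times n}$ and $V(t)\in\mathbb R^{h\times m}$ be the hidden and output weights, written $W^{1,0}$ and $W^{2,1}$ in [8]. Given an initial context $\phi(-1)$, the state and prediction error for $t\ge0$ are
$$x(t)=\begin{bmatrix}y^{(0)}(t)\\ \phi(t-1)\end{bmatrix},\qquad \phi(t)=f(W(t)x(t)),\qquad e(t)=u(t)-f(V(t)\phi(t))+\nu(t).\tag{1}$$
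The slope matrices are $D(t)=\operatorname{diag}f'(V(t)\phi(t))$ and $H(t)=\operatorname{diag}f'(W(t)x(t))$, with diagonal entries $D_k(t)$ and $H_j(t)$.

Throughout, *the input $y^{(0)}$, the target $u$, and the disturbance $\nu$ are bounded.* This holds in [8], where $\nu$ is bounded, $u$ is the output of a sigmoid reference network, and $y^{(0)}(t+1)=u(t)$. By (1), $x$ and $e$ are then bounded regardless of the weights.

### B. eEBP Training

Both layers of [8, (15)–(28)] follow the recursion
$$\Theta(t+1)=\Theta(t)+\eta(t)A(t)e(t)z^T(t),\tag{2}$$
$$\Delta(t+1)=\Delta(t)+\eta(t)r(t),\qquad \Delta(0)\ge0,\tag{3}$$
where
$$\eta(t)=\begin{cases}1/\rho(t),&\|e(t)\|\ge\|\Delta(t)\|,\\ 0,&\text{otherwise},\end{cases}\qquad \rho(t)=\frac{1+\|A(t)\|^2\|z(t)\|^2}{c}.\tag{4}$$
The symbols have the following meanings.

| Layer | $\Theta$ | $\Delta$ | $A$ | $z^T$ | $r$ | $c$ |
|---|---|---|---|---|---|---|
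| Output | $V$ | $\Delta^{2,1}\in\mathbb R^h$ | $D$ | $\phi^T$ | $(\lvert e_k\rvert)_{k=1}^h$ | $d_2$ |
| Hidden | $W$ | $\Delta^{1,0}\in\mathbb R$ | $HV^TD$ | $x^T+\gamma\underline WJ$ | $\lVert e\rVert$ | $2d_1d_2$ |

The constants $d_1,d_2$ lie in $(0,1]$. In [8] they are the minimum slopes $F'^{1,0}_{\min}$ and $F'^{2,1}_{\min}$. The row vector $\underline W$ lists the entries of $W$. The switch $\gamma(t)\in\{0,1\}$ is set by [8, (22)], although our proof works for any switching rule.

The matrix $J(t)\in\mathbb R^{mn\times n}$ is the Jacobian of [8, (26), (27)]. Its nonzero entries are the partial derivatives of $\phi(t-1)$ with respect to $W(t-1)$, namely the numbers $H_j(t-1)x_l(t-1)$. We have $J(0)=0$ because the initial context is constant. In particular, $J$ is bounded.

*Remark 1:* In place of $z^T$, the printed normalization [8, (28)] has $x^T+\underline W$, a sum of rows of different lengths. We read it as $z^T$. The convergence proof does not depend on this repair. It uses only that $\rho\ge1/2$ and that $\rho$ is bounded when the weights are.

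### C. The Convergence Assertions

Fix reference weights $V^*$ and $W^*$. For either layer, let $\Theta^*$ be its reference weight and put
$$L(t)=\|\Theta(t)-\Theta^*\|^2+\|\Delta(t)-\Delta^*\|^2.$$
Theorems 1 and 2 of [8] assert that
$$L(t+1)\le L(t)\quad\text{for all }t,\tag{5}$$
$$\limsup_{t\to\infty}\|e(t)\|\le\|\Delta^*\|.\tag{6}$$

For the output layer, $\Delta^*$ is admissible if $\Delta^*\ge N$, where
$$N_k=\sup_t\frac{D_k(t)}{\mu_k(t)}\,|\tilde\nu^{2,1}_k(t)|,\qquad \tilde\nu^{2,1}=u-f(V^*\phi)+\nu.\tag{7}$$
Here $\mu_k\in(0,1]$ is the mean slope of $f$ between $(V^*\phi)_k$ and $(V\phi)_k$, or the derivative if these points coincide.

For the hidden layer, $\Delta^*$ is admissible if, for all $t$,
$$\Delta^*\ge\frac{m(1+g(t))}{\mu_{\min}}\sup_\tau\|\tilde\nu^{1,0}(\tau)\|,\qquad \tilde\nu^{1,0}=u-f(Vf(W^*x))+\nu.\tag{8}$$
The factor $g=\gamma^{1,0}\Delta_W^{1,0}$ of [8, (22), (23)] lies in a fixed interval $[0,\beta]$ and vanishes when $W=0$. The constant $\mu_{\min}>0$ is a minimum of mean value factors. For $h=m=1$, it is the least value of the product of the mean slopes in the two layers. No other properties of these quantities will be needed.

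## III. Weight Convergence Proof of eEBP Training

The following lemma carries the argument for both layers.

*Lemma 1:* Suppose that a layer satisfies, for some constant $C$ and all $t$,
$$\|A(t)\|\,\|z(t)\|\le C\,(1+\|\Theta(t)\|).\tag{9}$$
Then $\Theta(t)$ and $\Delta(t)$ converge, and
$$\sum_t\|\Theta(t+1)-\Theta(t)\|<\infty,\qquad \limsup_{t\to\infty}\|e(t)\|\le\|\Delta(\infty)\|.\tag{10}$$
For any $\Theta^*$, the numbers $K=\sup_t\|A(t)\|\|z(t)\|$ and $R=\sup_t\|\Theta(t)-\Theta^*\|$ are finite, and (5) and (6) hold whenever
$$\Delta^*\ge\Delta(\infty)+KR\,\mathbf 1.\tag{11}$$

*Proof:* Put $E=\sup_t\|e(t)\|$ and $s(t)=\eta(t)\|e(t)\|$. In both layers, $\eta\le2$, $r\ge0$, and $\|e\|=\|r\|\le\mathbf 1^Tr$.

*Dead zone.* The sequence $\Delta(t)$ is nondecreasing. It moves only when $\|\Delta(t)\|\le E$, and then by at most $2E$. Hence $\|\Delta(t)\|\le\max\{\|\Delta(0)\|,3E\}$, so $\Delta(t)$ converges. Summing (3) gives
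$$S:=\sum_t s(t)\le\mathbf 1^T(\Delta(\infty)-\Delta(0))<\infty.\tag{12}$$

*Weights.* By (2),
$$\|\Theta(t+1)-\Theta(t)\|\le\|A(t)\|\,\|z(t)\|\,s(t).\tag{13}$$
By (9), step $t$ multiplies $1+\|\Theta\|$ by at most $1+Cs(t)$. Thus $1+\|\Theta(t)\|\le(1+\|\Theta(0)\|)\exp(CS)$, and $K$ and $R$ are finite. The increments (13) sum to at most $KS$, so $\Theta(t)$ converges.

*Error.* At every step, either $\|e(t)\|<\|\Delta(t)\|\le\|\Delta(\infty)\|$ or $\|e(t)\|=\rho(t)s(t)$. Since $\rho$ is bounded and $s(t)\to0$, this completes (10). Under (11), it also gives (6).

*Lyapunov inequality.* We use $\|b\|^2-\|a\|^2\le2\langle b-a,b\rangle$. By (13), the weight term of $L$ increases by at most $2KRs(t)$. The dead zone term satisfies
$$\|\Delta(t+1)-\Delta^*\|^2-\|\Delta(t)-\Delta^*\|^2\le-2\eta(t)\,r^T(t)\,(\Delta^*-\Delta(\infty)).\tag{14}$$
Under (11), the right side is at most $-2KRs(t)$. Adding the two bounds proves (5). ∎

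### A. Convergence Proof of the Output Layer

*Theorem 1:* The output weights $V(t)$ and the dead zone $\Delta^{2,1}(t)$ converge and satisfy (10). For every $V^*$, assertions (5) and (6) hold for all $\Delta^*$ satisfying (11), and hence for some admissible $\Delta^*$.

*Proof:* The entries of $D$ and $\phi$ lie in $(0,1]$, so (9) holds and Lemma 1 applies. Since $V$ is bounded, the slopes $\mu_k$ are bounded away from zero, so $N$ is finite. Every sufficiently large $\Delta^*$ is therefore admissible and satisfies (11). ∎

The next result relates the dead zone value to the disturbance level. It is a supplement and is not used in either theorem.

*Proposition 1:* Suppose, as in [8], that $d_2\le D_k(t)$ for all $k$ and $t$. Then (5) and (6) hold in the output layer whenever $\Delta^*\ge N+\Delta(\infty)$. Moreover,
$$\limsup_{t\to\infty}\|e(t)\|\le\|\Delta(\infty)\|\le\frac{6\|N\|}{d_2}+\sqrt{\|\Delta(0)\|^2+\frac{3}{d_2}\|V(0)-V^*\|^2}.\tag{15}$$

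*Proof:* We begin with the expansion used in [8, (42)]. Put $\tilde V=V-V^*$, so that $e_k=\tilde\nu_k^{2,1}-\mu_k(\tilde V\phi)_k$. Since $D_k/\mu_k\ge d_2$ and $\eta\|D\|^2\|\phi\|^2\le d_2$,
$$\begin{aligned}\|\tilde V(t+1)\|^2-\|\tilde V(t)\|^2&=2\eta\sum_k\frac{D_k}{\mu_k}e_k(\tilde\nu^{2,1}_k-e_k)+\eta^2\|De\|^2\|\phi\|^2\\&\le2\eta\,r^TN-d_2\,\eta\|e\|^2.\end{aligned}\tag{16}$$
Adding (14) proves (5), and (10) gives (6).

Let $X=\|\Delta(\infty)\|$. Summing (16) and using (3) yields
$$d_2\sum_t\eta\|e\|^2\le\|\tilde V(0)\|^2+2\|N\|X.$$
In this layer $\eta\le1$, and $\|\Delta\|\le\|e\|$ whenever $\eta>0$. Hence $\|\Delta(t+1)\|^2-\|\Delta(t)\|^2\le3\eta\|e\|^2$, and so
$$X^2\le\|\Delta(0)\|^2+\frac3{d_2}\|\tilde V(0)\|^2+\frac{6\|N\|}{d_2}X.$$
For $p,q\ge0$, the inequality $X^2\le q+pX$ implies $X\le p+\sqrt q$. This proves (15). ∎

### B. Convergence Proof of the Hidden Layer

*Theorem 2:* The hidden weights $W(t)$ and the dead zone $\Delta^{1,0}(t)$ converge and satisfy (10). For every $W^*$, assertions (5) and (6) hold for all $\Delta^*$ satisfying (11), and hence for some admissible $\Delta^*$.

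*Proof:* By Theorem 1, $V$ is bounded, and therefore so is $A=HV^TD$. Also $\|z\|\le\|x\|+\|J\|\|W\|$, with $x$ and $J$ bounded. Thus (9) holds and Lemma 1 applies. The lower bound in (8) is bounded in $t$, so every sufficiently large $\Delta^*$ is admissible. ∎

*Remark 2:*

- The layers are trained simultaneously. The argument is not circular, because Theorem 1 uses nothing about the hidden layer except $0<\phi_j<1$.
- The proof bounds the right side of (11) in terms of the dimensions, the signal bounds, the initial values, and $\Theta^*$. One $\Delta^*$ can therefore be fixed in advance for all data obeying those bounds.
- Section II-B of [8] takes for granted that the dead zone estimate stays below $\Delta^*$. By (10), assertion (6) holds for every $\Delta^*$ with that property.
- Only boundedness of $J$ was used. If $J$ is replaced by the recursively propagated Jacobian of [10], Theorem 2 holds on every run on which that Jacobian is bounded. No claim is made for that variant on other runs.

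## IV. Counterexamples

The examples show that admissibility alone implies neither (5) nor (6), in either layer. In both examples, $u$ is generated by the reference network, $y^{(0)}(t+1)=u(t)$, the initial dead zones are positive, and $d_1,d_2$ are the exact minimum slopes along the run.

*Example 1 (One Hidden Unit):* Let $h=m=1$, $a=1/10$, and $b\in\{0,a\}$. Take
$$V(0)=0,\qquad V^*=-2b,\qquad W(0)=W^*=0,\qquad y^{(0)}\equiv u\equiv f(-b).$$
Start both dead zones at $a$. Let $d_1=1$ and $d_2=d$, where $d\in(0,1)$ solves $d=f'(da/5)$. A solution exists by the intermediate value theorem, and $d>0.99$ because $f'(s)\ge1-4s^2$.

Choose $\nu(0)=a+\tfrac12-f(-b)$. Then $e(0)=a$, both layers are active, and
$$V(1)=\tfrac25da,\qquad \Delta^{2,1}(1)=\left(1+\tfrac45d\right)a,\qquad W(1)=0,\qquad \Delta^{1,0}(1)=(1+2d)a.$$
In both cases below, $|e(t)|\le1.2a$ for $t\ge1$. There are therefore no further updates, and the network output remains $f(da/5)$. Also $\tilde\nu^{2,1}=\nu$ throughout.

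(a) Let $b=0$ and $\nu(t)=-a$ for $t\ge1$. Then
$$|e(t)|=a+f(da/5)-\tfrac12\in(a,\,1.2a]\qquad(t\ge1).$$
Concavity of $f$ on $[0,\infty)$ gives $D\le\mu$, so $\Delta^*=a$ is admissible for the output layer. However, $L(0)=0<L(1)$ and $\limsup|e(t)|>a$. *Both (5) and (6) fail in the output layer.*

In the hidden layer of this run, $\tilde\nu^{1,0}=e$, $g\equiv0$, and $\mu_{\min}=d$. Thus $\Delta^*=1.5a$ is admissible. However,
$$L(0)=\tfrac14a^2<\left(2d-\tfrac12\right)^2a^2=L(1).$$
*Hence (5) fails in the hidden layer.*

(b) Let $b=a$ and $\nu(t)=f(da/5)-f(-a)$ for $t\ge1$, so that $e(t)=0$ for $t\ge1$. At $t=0$ we have $\mu\ge f'(a)\ge0.96$, and hence $D|\nu|/\mu=a+a/\mu<2.1a$. For $t\ge1$ we have $D|\nu|/\mu=D(a+da/5)\le1.2a$.

Thus $\Delta^*=2.1a$ is admissible for the output layer, and it exceeds $\Delta^{2,1}(t)$ at all times. Nevertheless,
$$L(0)=5.21a^2<5.7a^2<\left(2+\tfrac25d\right)^2a^2\le L(1).$$
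So the extra hypothesis $\Delta(t)\le\Delta^*$ does not restore (5). In Proposition 1, the sum of $N$ and $\Delta(\infty)$ cannot be replaced by their maximum.

*Example 2 (No Disturbance):* Let $h=1$, $m=2$, $0<a\le1$, and $p=f(f(1)+f(-a))$. Take $\nu\equiv0$, $y^{(0)}\equiv u\equiv p$, $\phi(-1)=0$, and
$$V(0)=V^*=[\,1\ \ 1\,],\qquad W(0)=\frac1p\begin{bmatrix}0&0&0\\1&0&0\end{bmatrix},\qquad W^*=\frac1p\begin{bmatrix}1&0&0\\-a&0&0\end{bmatrix}.$$
Let $d_1=f'(1)<0.08$ and $d_2=f'(f(0)+f(1))<d_1$. Set $\Delta^{2,1}(0)=1$. Since $|e|<1$, the output weights stay equal to $V^*$. Hence $\tilde\nu^{1,0}\equiv0$, and every $\Delta^*\ge0$ is admissible for the hidden layer.

We have $-a\le e(0)<0$. Set $\Delta^{1,0}(0)=|e(0)|$. The first hidden update has
$$z(0)=x(0)=[\,p\ \ 0\ \ 0\,]^T,\qquad A(0)=d_2[\,1\ \ d_1\,]^T,\qquad 0<\eta(0)\le2d_1d_2<\tfrac14.$$
It changes only the first column of $W$ and lowers each entry of $Wx$ by less than $|e(0)|/4$. Since $0<f'\le1$, the output falls by less than $|e(0)|/2$, so $e(0)<e(1)<0$. No further update occurs, and $e(t)=e(1)\ne0$ for all $t\ge1$. *Hence (6) fails in the hidden layer for the admissible value $\Delta^*=0$.*

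Furthermore, $(W(0)-W^*)x(0)=[\,-1\ \ \ 1+a\,]^T$. Expanding the squares in $L$ and dropping nonnegative terms gives
$$L(1)-L(0)\ge2\eta(0)|e(0)|\,\big[\,d_2(1-(1+a)d_1)-\Delta^*\,\big].$$
This is positive for every $\Delta^*\le d_2/2$. The number $d_2$ does not depend on $a$, whereas $\Delta^{1,0}(\infty)\le2a$ can be arbitrarily small. Thus the threshold of Proposition 1 has no hidden-layer analogue: the term $KR$ in (11) cannot be replaced by the disturbance bound (8).

*Remark 3:* The output-layer calculation in [8] breaks at the penultimate inequality of its (43). By the normalization [8, (18)], the expression to the left of that inequality equals $2\eta\|e\|\|\Delta\|$. This is positive at every active step with $\Delta\ne0$, while the claimed upper bound is nonpositive. The hidden-layer calculation [8, (50)] also treats $xx^T$ as invertible, although its rank is at most one and $n\ge2$.

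## V. Conclusion

Weight convergence of eEBP follows from the finite total growth of its dead zones. For arbitrary bounded data, the weights of both layers converge along paths of finite length, and the error is asymptotically bounded by the limiting dead zones. The Lyapunov inequalities and error bounds of [8] hold for all sufficiently large dead zone values, but not for all admissible ones. In the output layer, it suffices to add the limiting dead zone to an admissible value. As the examples show, the limiting weights need not be the reference weights, so guarantees on generalization would require further hypotheses.

## References

[1] J. L. Elman, "Finding structure in time," *Cogn. Sci.*, vol. 14, pp. 179–211, 1990.

[2] C.-M. Kuan, K. Hornik, and H. White, "A convergence result for learning in recurrent neural networks," *Neural Comput.*, vol. 6, pp. 420–440, 1994.

[3] P.-Y. Massé and Y. Ollivier, "Convergence of online adaptive and recurrent optimization algorithms," arXiv:2005.05645, 2020.

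[4] B. B. Peterson and K. S. Narendra, "Bounded error adaptive control," *IEEE Trans. Autom. Control*, vol. 27, pp. 1161–1168, 1982.

[5] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Englewood Cliffs, NJ: Prentice-Hall, 1984.

[6] G. Feng, "A robust approach to adaptive control algorithms," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[7] Q. Song, Y. L. Wu, and Y. C. Soh, "Robust adaptive gradient-descent training algorithm for recurrent neural networks in discrete time domain," *IEEE Trans. Neural Netw.*, vol. 19, no. 11, pp. 1841–1853, 2008.

[8] Q. Song, "On the weight convergence of Elman networks," *IEEE Trans. Neural Netw.*, vol. 21, no. 3, 2010, doi: 10.1109/TNN.2009.2039226.

[9] A. Ilchmann and E. P. Ryan, "Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise," *Automatica*, vol. 30, pp. 337–346, 1994.

[10] R. J. Williams and D. Zipser, "A learning algorithm for continually running fully recurrent neural networks," *Neural Comput.*, vol. 1, pp. 270–280, 1989.
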